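# The effective number of covariates in the $p$-value of a regression tree split

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-value for the best split in a CART regression tree is commonly obtained by multiplying a one-covariate $p$-value by the number of covariates, $d$. We ask what the correct factor is when the covariates are dependent. For conditionally i.i.d. covariates we find it to first order, as an explicit functional of the diagonal of the bivariate copula. We also show that such covariates are the worst case under a given bound on the dependence.

For Gaussian covariates with correlations bounded away from $\pm1$, the factor $d$ is asymptotically exact whenever $\ln d=n^{o(1)}$, where $n$ is the sample size. With common correlation $\rho>0$, it remains of the right order until $\ln d\approx n^{(1-\rho)/2}$. With tail dependence coefficient $\lambda>0$, it breaks down already at $d\approx(\ln n)^{(1-\lambda)/\lambda}$, and we determine the critical window. As an application we obtain the limiting Type I error of a recently proposed stopping rule.

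## 1 Introduction

A greedy regression tree chooses each split as the best of many, and a test of the split has to account for this. The search runs over

(i) all thresholds for a given covariate,

(ii) all $d$ covariates.

Step (i) is a change point problem. Its null distribution was found by Yao and Davis (1986), following Darling and Erdős (1956). For step (ii), Engler, Lindholm, Lindskog and Nazar (2025) use the Bonferroni factor $d$, and they stop growing the tree when the sum of the resulting $p$-values exceeds a tolerance. In simulations with $d\le10$ they observe that a common correlation of $0.8$ between the covariates moves the critical value only a little.

Standard theory gives no reason to expect this to persist for large $d$. For equicorrelated normal test statistics, the size of the Bonferroni test tends to zero as their number grows, however small the positive correlation; see Mittal and Ylvisaker (1975) and Dey and Bhandari (2021). The usual conditions for asymptotic exactness require the correlations to decay; see Berman (1964) and Datta and Dey (2026). This raises the question of how many covariates a split should actually be charged for.

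The closest work on trees is Cattaneo, Klusowski and Yu (2025), who analyse the best split in the absence of signal for a fixed number of independent covariates. A recent preprint on selection bias in random forests (arXiv:2612.38959) links the correlation of covariates to that of split statistics at a fixed threshold. We know of no earlier limit law for the full search over dependent covariates whose number grows with $n$.

Two known phenomena lie behind the answer. The first is end-cut preference: splits fitted to noise tend to cut off a small fraction of the sample (Breiman et al., 1984). Only dependence in the tails of the covariates can therefore matter. The second is the phase transition in the generalised random energy model of Derrida (1985). There, a component shared by many Gaussian variables affects their maximum only if it would itself have to be larger than any of its available copies. See Bovier and Kurkova (2004) and Kistler (2014), and, for related transitions in statistics, Jiang and Pham (2023) and Heiny et al. (2026). We borrow from this literature the idea of truncating the shared component.

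**Main contribution.** Proposition 1 gives a lower bound for the effective number of covariates under general dependence, and shows that conditionally i.i.d. covariates attain it. Proposition 2 does the same for tail independent covariates whose number is exponential in a power of $n$. Proposition 3 gives the limiting size of the test of Engler et al. (2025). All results concern Gaussian responses and the root split.

**Organisation of the paper.** Section 2 defines the effective number of covariates and states the main results. Section 3 relates them to the classical approximation and to the penalty for a split. Section 4 treats Gaussian and Student covariates. All proofs are in the appendix.

## 2 Regression trees with dependent covariates

We observe $n$ independent copies of $(Y,X)$, where $X=(X_1,\dots,X_d)$ has continuous marginal distribution functions $F_j$. Both $d\ge2$ and the law of $X$ may depend on $n$. Throughout we assume the null hypothesis $H_0$: the response $Y$ is normally distributed and independent of $X$.

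We write $\ln_k$ for the $k$ times iterated logarithm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

Let $S$ be the sum of squared deviations of the responses from their mean. Let $S_{jk}$ be the residual sum of squares after splitting off the $k$ observations with the smallest values of $X_j$. The test statistic is

$$U_{\max}=\max_{1\le j\le d}U_j,\qquad U_j=\max_{1\le k<n}\frac{S-S_{jk}}{S/n}.$$

### 2.1 The effective number of covariates

Put

$$\ell=\ln(d\ln n),\qquad L=\ln(n/\ell),\qquad q_n(u)=2L\sqrt u\,\phi(\sqrt u).$$

The function $q_n$ is a one-covariate tail approximation of the type in Miller and Siegmund (1982). We consider Bonferroni thresholds, that is, sequences $u=u_n\ge1$ with

$$d\,q_n(u)\to\delta\in(0,\infty).\tag{1}$$

**Definition 1 (Effective number of covariates).** The number $d_{\rm eff}$ is defined by

$$\mathbb P(U_{\max}\le u)=\exp\{-d_{\rm eff}\,q_n(u)\}.$$

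Independent covariates have $d_{\rm eff}\sim d$ in the whole range studied below, by Proposition 2. If $d\to\infty$, then $q_n(u)\sim\mathbb P(U_1>u)$, so the exact one-covariate $p$-value would give the same results; see Remark 4.

### 2.2 Dependence between splits

Let $V_j=F_j(X_j)$, and index quantile levels by their logits, $t(s)=e^s/(1+e^s)$. Define

$$\kappa_{jl}(s,s')=\operatorname{Corr}\big(\mathbb 1\{V_j\le t(s)\},\,\mathbb 1\{V_l\le t(s')\}\big).$$

**Definition 2 (Profile).** A sequence of 2-Lipschitz functions $\lambda=\lambda_n:\mathbb R\to[0,\infty)$ is a *profile* if for every $\epsilon>0$ there is $\lambda_0<1$ such that, for all large $n$,

$$|\kappa_{jl}(s,s')|\le\sqrt{\lambda(s)\lambda(s')}\quad\text{and}\quad\lambda(s)\le\lambda_0$$

whenever $j\ne l$ and $\epsilon\ln n\le|s|,|s'|\le\ln n$.

The covariates are *conditionally i.i.d.* if they are i.i.d. given some latent element $\Xi$. By de Finetti's theorem, this covers the initial segments of every infinite exchangeable sequence. In this case put

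$$\lambda^*(s)=\kappa_{12}(s,s)=\frac{\operatorname{Var}\mathbb P(V_1\le t\mid\Xi)}{t(1-t)},\qquad t=t(s).$$

The limits of $\lambda^*$ at $\mp\infty$, when they exist, are the usual lower and upper tail dependence coefficients.

The first inequality in Definition 2 holds for $\lambda^*$ by the Cauchy–Schwarz inequality. The function $\lambda^*$ is also 2-Lipschitz. To see this, write $1-\lambda^*=v(t)/(t(1-t))$ with $v(t)=t-\mathbb P(V_1\le t,V_2\le t)$, and use $|v'|\le1$, $0\le v\le t(1-t)$ and $dt/ds=t(1-t)$. Hence $\lambda^*$ is a profile as soon as it stays away from $1$ in the tails.

Define

$$\psi_n(\lambda)=\Phi\left(\frac{\sqrt{2\ln_2n}-\sqrt{2\lambda\ell}}{\sqrt{1-\lambda}}\right),\qquad I_n=\frac1{2L}\int_{-L}^{L}\psi_n(\lambda(s))\,ds,\tag{2}$$

with $\psi_n(\lambda)=0$ for $\lambda\ge1$.

**Proposition 1.** *Suppose that $\ln d\le(\ln n)^C$ for some constant $C$, and let $\lambda$ be a profile. Then*

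$$I_n-o(1)\le\frac{d_{\rm eff}}d\le1+o(1).$$

*If the covariates are conditionally i.i.d. and $\lambda=\lambda^*$, then*

$$\frac{d_{\rm eff}}d=I_n+o(1).$$

The proof is given in Appendix A.1.

Formula (2) can be read as follows. A standardised split statistic at position $s$ shares a fraction $\lambda(s)$ of its variance with the other covariates. Given that it reaches the critical level $\sqrt{2\ell}$, its standardised shared component is roughly $N(\sqrt{2\lambda\ell},1-\lambda)$. However, there are only about $\ln n$ essentially different shared components, whatever the value of $d$, and none of them gets much above $\sqrt{2\ln_2n}$. Thus $\psi_n$ is the share of the Bonferroni sum that comes from exceedances occurring in a typical sample.

When the dependence vanishes in the tails at a power rate, the transition takes place at much larger $d$.

**Proposition 2.** *Suppose that $\ell=n^{\gamma+o(1)}$ with $0\le\gamma<1/2$. For $a>0$ put*

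$$\theta(a,\gamma)=\frac{(1-\gamma-\gamma/a)_+}{1-\gamma}.$$

*(a) If $|\kappa_{jl}(s,s')|\le Ce^{-a(|s|+|s'|)/2}$ for all $n$, all $j\neq l$ and all $s,s'$, then*

$$\theta(a,\gamma)-o(1)\le d_{\rm eff}/d\le1+o(1).$$

*(b) Suppose that the covariates are conditionally i.i.d., that $\lambda^*$ does not depend on $n$, and that $\lambda^*(s)=e^{-(a+o(1))|s|}$ as $|s|\to\infty$, with $0<a<1$. Then $d_{\rm eff}/d\to\theta(a,\gamma)$.*

The proof is given in Appendix A.2.

Both propositions remain true with a minimal leaf size $n^{o(1)}$. Such a restriction can only decrease $U_{\max}$, and the lower bounds use none of the excluded splits.

## 3 Relation to the classical approximation

The expressions above do not involve $\delta$. Suppose that they give $d_{\rm eff}/d\to\theta>0$. Solving (1) for $u$ then yields

$$\mathbb P\big(U_{\max}-2\ln(dL)-\ln\ell\le x\big)\to\exp\big(-2\pi^{-1/2}\,\theta\,e^{-x/2}\big).$$

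For $d=\theta=1$ this is the limit in Yao and Davis (1986). A critical value acts as a penalty on the split, in units of $S/n$. Dependence therefore lowers the correct penalty by $2\ln(1/\theta)+o(1)$. When $\theta=1$, even full knowledge of the law of $X$ gives no asymptotic improvement over treating the covariates as independent.

Engler et al. (2025) use instead of $q_n$ the approximation

$$p_n(u)=1-\Phi\left(\sqrt u-\frac{\ln_3n+\ln2}{\sqrt{2\ln_2n}}\right)^{2\ln(n/2)}.$$

Their rule makes a split only if $d\,p_n(U_{\max})\le\delta$ at the root, where $\delta\in(0,1)$. The converse holds when the first non-trivial tree in the nested sequence has two leaves. In that case

$$\alpha_n=\mathbb P\big(d\,p_n(U_{\max})\le\delta\big)$$

is the Type I error of the entire procedure under $H_0$.

**Proposition 3.** *(a) Let $d$ and the law of $X$ be fixed. Suppose that*

$$\limsup_{t\downarrow0}\,\mathbb P(W\le t,\,W'\le t)/t<1$$

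*for all $W\in\{V_j,1-V_j\}$ and $W'\in\{V_l,1-V_l\}$ with $j\ne l$. Then $\alpha_n\to1-(1-\delta/d)^d$.*

*(b) Suppose that a profile exists, that $d\to\infty$ with $\ln d\le(\ln n)^C$, and that $\ln d\cdot\ln_3n/\ln_2n\to\tau\in[0,\infty]$. Then*

$$\alpha_n\to1-\exp(-\delta e^{-\tau/2}).$$

The proof is given in Appendix A.3.

Neither limit involves the dependence. The test does become degenerate once $d$ is a positive power of $\ln n$, but this happens for independent covariates too. The cause is the far tail of $p_n$, and replacing $p_n$ by $q_n$ removes that source of conservatism.

The proof also shows that for fixed $d$ the solution of $d\,p_n(u)=\delta$ satisfies $u\sim2\ln_2n$. This corrects the order $o(\ln_2n)$ stated in Proposition 2 of Engler et al. (2025).

## 4 Illustrations

### 4.1 Gaussian covariates

Let $X$ have a Gaussian copula whose correlations are at most $\rho<1$ in absolute value, and put $a=(1-\rho)/(1+\rho)$. For events $A$ and $A'$ determined by two different covariates, Gaussian hypercontractivity (Nelson, 1973) gives

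$$\mathbb P(A\cap A')\le(\mathbb P(A)\mathbb P(A'))^{1/(1+\rho)}.$$

Applying this to the smaller side of each split gives $|\kappa_{jl}(s,s')|\le2e^{-a(|s|+|s'|)/2}$. For fixed $\rho$, Proposition 2(a) then shows that $d_{\rm eff}\sim d$ whenever $\ln d=n^{o(1)}$. No decay or sparsity of the correlations is needed.

Now let all correlations equal $\rho\in(0,1)$. Then $\mathbb P(V_1\le t,V_2\le t)=t^{2/(1+\rho)+o(1)}$ as $t\downarrow0$ (Ledford and Tawn, 1996). Proposition 2(b) gives, for $\ln d=n^{\gamma+o(1)}$ and $\gamma<1/2$,

$$\frac{d_{\rm eff}}d\to\frac1{1-\gamma}\left(1-\frac{2\gamma}{1-\rho}\right)_+.$$

By part (a), no correlation matrix with entries bounded by $\rho$ gives a smaller limit.

The effective number is not bounded by the rank of the correlation matrix. Let

$$X_j=W_1\cos(\pi j/d)+W_2\sin(\pi j/d),$$

with $W_1,W_2$ independent standard normal variables. Here $a\ge d^{-2}$. If $d=o(\sqrt{\ln n})$, then $2e^{-a|s|}$ is a profile with $I_n\to1$. Hence $d_{\rm eff}\sim d$, although the rank is two.

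### 4.2 Tail dependent covariates

Suppose that a constant $\lambda\in(0,1)$ is a profile. Proposition 1 gives $d_{\rm eff}\sim d$ whenever $d\le(\ln n)^\beta$ with $\beta<(1-\lambda)/\lambda$.

This exponent is sharp. Take a fixed infinite exchangeable sequence with both tail dependence coefficients equal to $\lambda$, and let

$$\ln d=\frac{1-\lambda}{\lambda}\ln_2n+(x+o(1))\sqrt{\ln_2n}.$$

If $\lambda^*(s)=\lambda+o((\ln|s|)^{-1/2})$, then (2) gives

$$\frac{d_{\rm eff}}d\to\Phi\left(-\frac{\lambda x}{\sqrt{2(1-\lambda)}}\right).$$

Without any rate condition, $d_{\rm eff}/d\to0$ for $d=(\ln n)^{\beta+o(1)}$ with $\beta>(1-\lambda)/\lambda$.

Student covariates with $\nu$ degrees of freedom and common correlation $\rho\in[0,1)$ are conditionally i.i.d. Their coefficient is

$$\lambda=2\,\mathbb P\Big(t_{\nu+1}>\sqrt{(\nu+1)(1-\rho)/(1+\rho)}\Big),$$

where $t_{\nu+1}$ is a Student variable; see Demarta and McNeil (2005). This gives the following comparison.

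| Covariates | Tail dependence | $d_{\rm eff}/d\to0$ beyond |
|---|---|---|
| Gaussian, $\rho=0.8$ | $0$ | $d\approx\exp(n^{0.1})$ |
| Student, $\nu=3$, $\rho=0.8$ | $0.54$ | $d\approx(\ln n)^{0.85}$ |
| Student, $\nu=3$, $\rho=0$ | $0.12$ | $d\approx(\ln n)^{7.6}$ |

These are limit statements, and we claim no rate of convergence. For $n=1000$ and $d=10$, Engler et al. (2025) report simulated $0.95$-quantiles of $15.51$ under independence and $14.84$ for Gaussian covariates with $\rho=0.8$. The two effective numbers thus have ratio $q_n(15.51)/q_n(14.84)\approx0.73$, which is still visibly below the limit $1$.

## A Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

### A.1 Proof of Proposition 1

We begin with three remarks, valid under the assumptions of either Proposition 1 or Proposition 2. Two lemmas follow the main argument.

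**Remark 1 (Reduction to a Gaussian field).** We may assume that the response vector $\mathbf Y$ is standard normal. Put $b=\sqrt u$. From (1),

$$b=\sqrt{2\ell}+o(1),\qquad d\,u\,\bar\Phi(b)\sim\frac{\delta}{2L}.\tag{3}$$

Let $e_{jk}$ be the centred and normalised indicator vector of the $k$ observations with smallest $X_j$. Put $Z_{jk}=\langle e_{jk},\mathbf Y\rangle$ and $Z_{\max}=\max_{j,k}|Z_{jk}|$. Then $S-S_{jk}=Z_{jk}^2$.

With probability tending to one, $|S/n-1|\le n^{-1/2}\ln n$. Since $u\le n^{1/2-c}$, both sequences $u(1\pm n^{-1/2}\ln n)$ satisfy (1). It therefore suffices to study $\mathbb P(Z_{\max}\le b)$.

Put $s_k=\ln(k/(n-k))$. Given the covariates, the $Z_{jk}$ are jointly Gaussian with unit variances, and

$$\langle e_{jk},e_{jk'}\rangle=e^{-|s_k-s_{k'}|/2},\qquad|\langle e_{jk},e_{lk'}\rangle|\le e^{-\left||s_k|-|s_{k'}|\right|/2}.\tag{4}$$

The inequality follows by taking the largest and the smallest possible overlap of two sets of given sizes. For each $j$, the $Z_{jk}$ are thus the values at the points $s_k$ of a stationary Ornstein–Uhlenbeck process $O$ with covariance $e^{-|s|/2}$. In particular their law does not depend on the covariates.

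For small $\epsilon>0$ let

$$D_\epsilon=\{s:\epsilon\ln n\le|s|\le L-\epsilon\ln n\}.$$

If $s_k$ is within distance one of $D_\epsilon$, then $\min(k,n-k)\ge c\,un^\epsilon$. Consecutive points $s_k$ are therefore $o(1/u)$ apart there.

**Remark 2 (Stability of $\psi_n$).** Put

$$f(r,g)=\Phi\left(\frac{g-rb}{\sqrt{1-r^2}}\right).$$

Let $g=\sqrt{2\ln_2n}+o(1)$, and let $r$ and $\sqrt\lambda$ lie in $[0,r_0]$ for a fixed $r_0<1$. Then

$$r^2=\lambda(1+o(1/g))+O(1/u)\quad\Longrightarrow\quad f(r,g)=\psi_n(\lambda)+o(1).\tag{5}$$

Indeed, if $g/2\le b\sqrt\lambda\le2g$, then $b|r-\sqrt\lambda|\le u|r^2-\lambda|/(b\sqrt\lambda)=o(1)$. Below this range both sides of (5) tend to $1$, and above it both tend to $0$.

Moreover, $f(\cdot,g)$ is decreasing on $[0,r_0]$ for large $n$. Its derivative has the sign of $rg-b$, and $g\le b+o(1)$.

**Remark 3 (Cited results).** We use three known facts.

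*Normal comparison.* Let $\Psi(r)$ be the probability that two standard normal variables with correlation $r$ both exceed $b$. For centred Gaussian vectors $Z,Z'$ with unit variances and correlations $r_{vw},r'_{vw}$,

$$\mathbb P(\max Z\le b)-\mathbb P(\max Z'\le b)\le\sum_{v<w}\big(\Psi(r_{vw})-\Psi(r'_{vw})\big)_+.\tag{6}$$

This is the bound in the proof of Theorem 4.2.1 of Leadbetter et al. (1983), before the bivariate density $\Psi'(r)=e^{-u/(1+r)}/(2\pi\sqrt{1-r^2})$ is estimated. We combine it with

$$\Psi(r)-\Psi(0)\le C\bar\Phi(b)^2\,ur\,e^{ur}\quad(0\le r\le1),\qquad\Psi(e^{-y/2})\le\bar\Phi(b)\,e^{-cu\min(y,1)}\quad(y\ge0).\tag{7}$$

The first bound follows by integrating $\Psi'$. For the second, conditioning on the smaller of the two variables gives $\Psi(r)\le2\bar\Phi(b)\bar\Phi\big(b\sqrt{(1-r)/(1+r)}\big)$.

*Pickands' constant.* For a standard Brownian motion $B$ and compact $T\subset[0,\infty)$, put $H(T)=\mathbb E\exp\max_{x\in T}(B(x)-x/2)$. By Pickands (1969), see also Leadbetter et al. (1983, Section 12.2),

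$$\lim_{K\to\infty}\frac{2H([0,K])}K=1,\qquad\lim_{h\downarrow0}\lim_{m\to\infty}\frac{2H(\{0,h,\dots,(m-1)h\})}{mh}=1.\tag{8}$$

*Gaussian correlation inequality* (Royen, 2014). Under a centred Gaussian law, the probability of an intersection of symmetric closed convex sets is at least the product of their probabilities.

**Proof of the lower bound.** We show that $\mathbb P(Z_{\max}\le b)\le e^{-\delta I_n}+o(1)$. Fix $\epsilon>0$, $h>0$ and $m\in\mathbb N$, and write $H=H(\{0,h,\dots,(m-1)h\})$.

*Step 1: blocks and cells.* Fill $[\epsilon\ln n,L-\epsilon\ln n]$ with $M$ intervals of length $(\ln u)^2$, separated by gaps of length $5\ln u$. A *block* is the set of $s$ for which $|s|$ lies in one of these intervals. Since $\ln u=O(\ln_2n)$, we have $\ln M=\ln_2n+O(\ln_3n)$.

In both components of each block, lay a grid of spacing $h/u$ and move every grid point to the nearest $s_k$. Group consecutive points in sets of $m$, discarding remainders. A *cell* $Q$ consists of such a group, a covariate $j$ and a sign. Its variables are the corresponding $\pm Z_{jk}$.

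The groups occupy intervals of length $mh/u$ that cover all but a fraction $o(1)$ of $D_\epsilon$, and each group gives $2d$ cells. By (3), the total number $N$ of variables satisfies $N\bar\Phi(b)\le C$, with $C$ independent of $m$.

Put $r_Q=1/u+\max\sqrt{\lambda(s_k)}$, the maximum being over the points of $Q$. Apply Lemma 2 with $x=3\ln(dn)$ and take a union bound over at most $d^2n^2$ pairs. Since $\lambda$ is Lipschitz and $u$ is at most a power of $\ln n$, with probability tending to one

$$|\langle e_{jk},e_{lk'}\rangle|\le\sqrt{\lambda(s_k)\lambda(s_{k'})}+n^{-\epsilon/5}\le r_Qr_{Q'}\tag{9}$$

for all variables in cells $Q,Q'$ with different covariates. We condition on covariates for which (9) holds.

*Step 2: a comparison field.* Let a cell have length $y=O(1/u)$, and represent its variables as values of $O$ on $[0,y]$. The variable

$$\Gamma=\tfrac12\big(O(0)+O(y)\big)+\tfrac14\int_0^yO(s)\,ds$$

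has covariance $1$ with every $O(s)$, $0\le s\le y$, and has variance $1+y/4$. Let $G$ be $r_Q\Gamma$ plus an independent centred normal variable of variance $1-r_Q^2(1+y/4)>0$. Then $G$ is standard normal and has covariance $r_Q$ with every variable of the cell. It satisfies the assumptions of Lemma 1, with $\operatorname{Var}R\le y/4$.

Take independent standard normal variables $G_\beta$, one for each block $\beta$. Given these, draw the cells independently, each from its conditional law given $G=G_\beta$. Call the resulting Gaussian vector $Z'$. It has the same correlations as the original variables within each cell. Between different cells its correlation is $r_Qr_{Q'}$ in the same block and $0$ otherwise.

*Step 3: the comparison error.* Three kinds of pairs contribute nothing to (6):

- pairs within a cell;
- pairs with the same covariate and opposite signs, whose correlation is negative;
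- pairs with different covariates in the same block, by (9).

Next consider pairs with the same covariate and sign, in different cells, at distance at most $4\ln u$. At most $Ni/m$ of those at distance below one are $i$ grid steps apart. Each variable has $O(u\ln u)$ partners at distance between $1$ and $4\ln u$. By (7), these pairs contribute at most

$$N\bar\Phi(b)\Big(\frac1m\sum_{i\ge1}ie^{-chi}+O(u\ln u)\,e^{-cu}\Big)\le\frac{C_h}m+o(1),\tag{10}$$

where $C_h$ does not depend on $m$.

By (4), all remaining pairs have correlation at most $u^{-2}$. By (7), they contribute $O(N^2\bar\Phi(b)^2/u)=o(1)$. Hence

$$\mathbb P(Z_{\max}\le b)\le\mathbb P(\max Z'\le b)+C_h/m+o(1).$$

*Step 4: the maximum of the comparison field.* Let $A_Q$ be the event that $Z'$ exceeds $b$ in the cell $Q$, and put

$$W_\beta(z)=\sum_{Q\text{ in }\beta}\mathbb P(A_Q\mid G_\beta=z).$$

Conditional independence gives $\mathbb P(\max Z'\le b)\le\prod_\beta\mathbb Ee^{-W_\beta(G_\beta)}$. The function $W_\beta$ is non-decreasing, and $\mathbb EW_\beta(G_\beta)\le C/M$.

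Choose $g$ with $\bar\Phi(g)=(\ln u)/M$, so that $g=\sqrt{2\ln_2n}+o(1)$. For $z\le g$, monotonicity gives

$$W_\beta(z)\le\frac{\mathbb EW_\beta(G_\beta)}{\bar\Phi(g)}\le\frac C{\ln u}\to0.$$

Therefore $1-\mathbb Ee^{-W_\beta(G_\beta)}\ge(1-o(1))\,\mathbb E[W_\beta(G_\beta);G_\beta\le g]$. Also $r_Q^2=\lambda(s)+O(1/u)$ throughout the interval occupied by $Q$. Lemma 1, (5) and (3) now give

$$\begin{aligned}-\ln\mathbb P(\max Z'\le b)&\ge(1-o(1))\sum_\beta\sum_{Q\text{ in }\beta}\mathbb P(A_Q,\,G_\beta\le g)\\&=H\bar\Phi(b)\sum_Qf(r_Q,g)+o(1)\\&=\frac{2H}{mh}\cdot\frac\delta{2L}\int_{D_\epsilon}\psi_n(\lambda(s))\,ds+o(1).\end{aligned}$$

Let $n\to\infty$, then $m\to\infty$, then $h\downarrow0$ and $\epsilon\downarrow0$. By (8), the lower bound follows. ∎

**Proof of the upper bounds.** This part is written to cover Proposition 2 as well. Fix $\epsilon>0$ and $K>0$, and now write $H=H([0,K])$.

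*Step 1: a product bound.* There are at most $2\ell$ ranks with $|s_k|>L$. They produce an exceedance with probability at most $4d\ell\bar\Phi(b)=O(1/L)$. Cover $[-L,L]\setminus D_\epsilon$ by intervals of length $1/u$. By Lemma 1 (adding points if necessary) and (3), these produce an exceedance with probability at most $C\epsilon$, with $C$ independent of $\epsilon$ and $K$.

Cover each half of $D_\epsilon$ by adjacent half-open *bands* of length

$$\eta=JK/u\sim(\ln_2n)^{-3/4},\qquad J\in\mathbb N.$$

The offsets are chosen in Step 3. Since $u\ge\ln_2n$, we have $J\to\infty$. Divide each band into $J$ intervals of length $K/u$. A cell now consists of all ranks in one such interval, together with a covariate and a sign.

Let $E_\beta$ be the event of an exceedance in the band $\beta$. Given the covariates, its probability is at most

$$2dJH\bar\Phi(b)(1+o(1))=\frac{2H}K\cdot\frac{\delta\eta}{2L}(1+o(1)),\tag{11}$$

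which tends to zero uniformly. The complements of the $E_\beta$ are symmetric closed convex sets in $\mathbf Y$. Apply the Gaussian correlation inequality given the covariates, and then Jensen's inequality, to get

$$\mathbb P(Z_{\max}\le b)\ge\exp\Big(-(1+o(1))\sum_\beta\mathbb P(E_\beta)\Big)-C\epsilon-o(1).\tag{12}$$

Insert (11), and let $K\to\infty$ and $\epsilon\downarrow0$. This gives $d_{\rm eff}/d\le1+o(1)$, whatever the dependence.

*Step 2: a single band.* Assume from now on that the covariates are conditionally i.i.d., as in Proposition 1 or Proposition 2(b). We take the latent elements $\Xi_i$ of the observations jointly with the covariates, independently of $\mathbf Y$. Put

$$g=\sqrt{2\ln(L/\eta)}=\sqrt{2\ln_2n}+o(1).$$

By reflection, it is enough to consider a band $\beta=[s+\eta,s+2\eta)$ in the negative half. Write $t=t(s)$ and $\lambda=\lambda^*(s)$. We claim that, uniformly over such bands,

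$$\mathbb P(E_\beta)\le2\bar\Phi(g)+2dJH\bar\Phi(b)\big(\psi_n(\lambda)+o(1)\big).\tag{13}$$

If $\lambda u<1$, then $\psi_n(\lambda)=1-o(1)$, and (13) follows from (11). Suppose that $\lambda u\ge1$. Then

$$nt\lambda\ge n^c,\qquad t/\lambda\le n^{-c}.\tag{14}$$

The first bound follows from $nt\ge c\,un^\epsilon$. The second follows from $t/\lambda\le tu$ in Proposition 1, and from $t/\lambda=t^{1-a+o(1)}$ in Proposition 2(b).

Put $\omega_i=\mathbb P(V_{i1}\le t\mid\Xi_i)$, where $V_{ij}$ is the value of $V_j$ in observation $i$. The shared component of the band is

$$G=\langle\omega,\mathbf Y\rangle/\|\omega\|,$$

with any fixed unit vector used if $\omega=0$. It is standard normal given the covariates and the latent elements. For every $j$,

$$\mathbb E\omega_i=t,\qquad\mathbb E\omega_i^2=\mathbb E\big[\omega_i\mathbb 1\{V_{ij}\le t\}\big]=t^2+\lambda t(1-t)=\lambda t(1+O(n^{-c})).$$

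Consider the four sums over $i$ of $\omega_i$, $\omega_i^2$, $\omega_i\mathbb 1\{V_{ij}\le t\}$ and $\mathbb 1\{V_{ij}\le t\}$. Each has i.i.d. terms in $[0,1]$ and, by (14), mean at least $n^c$. By Chebyshev's inequality, each is within a factor $1+O(n^{-c/3})$ of its mean on an event $\Omega_j$ of probability $1-o(1)$, uniformly in $j$ and $\beta$.

Every rank $k$ in the band satisfies $(1+\eta/2)nt\le k\le(1+3\eta)nt$. Let $\mathcal I$ be the set of the $k$ observations with smallest $X_j$. On $\Omega_j$, it contains $\{i:V_{ij}\le t\}$ and at most $4\eta nt$ other observations. The conditional correlation of $G$ and $Z_{jk}$ is

$$r=\frac{\sum_{i\in\mathcal I}\omega_i-(k/n)\sum_i\omega_i}{\|\omega\|\sqrt{k(1-k/n)}}.$$

The subtracted term is $O(nt^2)=O(n^{-c})\,nt\lambda$. The other observations add between $0$ and $\sqrt{4\eta nt}\,\|\omega\|$ to the numerator. Hence, on $\Omega_j$,

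$$(1-2\eta)\sqrt\lambda\le r\le\sqrt\lambda+3\sqrt\eta.$$

Thus $r$ is bounded away from $1$. Since $\eta=o(1/g)$, Remark 2 gives $f(r,g)\le\psi_n(\lambda)+o(1)$.

To apply Lemma 1 we must control $R$. Fix $j$. For each of its $J$ positive cells, take the orthogonal complement of the first variable within the span of the cell. By the Markov property of $O$, these $J$ spaces are mutually orthogonal. The projections $R_Q$ of $G$ onto them therefore satisfy $\sum_Q\operatorname{Var}R_Q\le1$. So all but at most $\sqrt J$ cells have $\operatorname{Var}R_Q\le J^{-1/2}$.

For these cells, on $\Omega_j$, Lemma 1 bounds the conditional probability of an exceedance with $G\le g$ by

$$H\bar\Phi(b)\big(\psi_n(\lambda)+o(1)\big).$$

For the other cells, and outside $\Omega_j$, we use the bound $(H+o(1))\bar\Phi(b)$, which holds for all values of the covariates. The expected contribution of these cases is $o(J\bar\Phi(b))$ for each $j$. Negative cells are treated in the same way with $-G$. Summing over all cells and adding $\mathbb P(|G|>g)$ proves (13).

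*Step 3: summation.* There are $O(L/\eta)$ bands, so the terms $2\bar\Phi(g)$ in (13) sum to $O(1/g)$.

Consider the sum $\eta\sum\psi_n(\lambda^*(s))$ over the points in $[-L,0]$ of a lattice with spacing $\eta$. Its average over the offset of the lattice is $\int_{-L}^0\psi_n(\lambda^*(s))\,ds$. Choose an offset for which the sum is at most this integral, and do likewise in the positive half. Then (11) and (13) give

$$\sum_\beta\mathbb P(E_\beta)\le\frac{2H}K\,\delta I_n+o(1).$$

Insert this in (12), and let $K\to\infty$ and $\epsilon\downarrow0$. We obtain $d_{\rm eff}/d\le I_n+o(1)$. ∎

The next lemma is stated for arbitrary sequences. Its error terms are therefore uniform over the cells to which it was applied.

**Lemma 1.** *Let $T_n\subset[0,K]$ be finite sets containing $0$ and converging to a compact set $T$ in Hausdorff distance. Put $A=\{\max_{x\in T_n}O(x/u)>b\}$. Then $\mathbb P(A)\sim H(T)\bar\Phi(b)$.*

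*Further, let $G$ be standard normal and jointly Gaussian with the variables $O(x/u)$, $x\in T_n$. Write its projection onto their span as $rO(0)+R$, with $R$ orthogonal to $O(0)$. If $0\le r\le r_0<1$ and $\operatorname{Var}R\to0$, then*

$$\sup_g\big|\mathbb P(G\le g\mid A)-f(r,g)\big|\to0.$$

*Proof.* With $\xi=O(0)$ and an independent Brownian motion $B$, write

$$O(x/u)=e^{-x/(2u)}\big(\xi+B(u(e^{x/u}-1))/b\big).$$

Then $A=\{\xi>b-\Delta/b\}$, where

$$\Delta=\max_{x\in T_n}\big[B(u(e^{x/u}-1))-u(e^{x/(2u)}-1)\big].$$

For large $n$ we have $0\le\Delta\le\max_{[0,2K]}B$. Also $\Delta\to\max_{x\in T}(B(x)-x/2)$ almost surely.

The ratio $w=\mathbb P(A\mid B)/\bar\Phi(b)=\bar\Phi(b-\Delta/b)/\bar\Phi(b)$ is asymptotic to $e^\Delta$. It lies in $[1,e^{2\Delta}]$, since the normal hazard rate is at most $2b$ on $(-\infty,b]$. Dominated convergence gives the first claim.

Given $A$, the law of $B$ has density $w/\mathbb Ew$, which is bounded in $L^2$. As $R$ and $\Delta$ are functions of $B$, both $R$ and $\Delta/b$ tend to zero in conditional probability. Moreover $\bar\Phi(b+y)=o(\bar\Phi(b))$ for fixed $y>0$, so $\xi-b\to0$ in conditional probability. Finally, $G-r\xi-R$ is independent of $A$ and is centred normal with variance $1-r^2-o(1)$. The second claim follows. ∎

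**Lemma 2.** *There are absolute constants $c,C$ with the following property. Let $j\ne l$, let $k_0=\min(k,n-k,k',n-k')$, and let $\ln n\le x\le ck_0$. With probability at least $1-e^{-x}$, there are $\hat s,\hat s'$ within $C\sqrt{x/k_0}$ of $s_k,s_{k'}$ such that, with $\hat\kappa=|\kappa_{jl}(\hat s,\hat s')|$,*

$$|\langle e_{jk},e_{lk'}\rangle|\le\hat\kappa+C\left(\sqrt{\frac{\hat\kappa x}{k_0}}+\frac x{k_0}+\sqrt{\frac xn}\right).$$

*Proof.* By reflection, assume that $k,k'\le n/2$. Let $F$ be the distribution function of $(V_j,V_l)$, and let $\hat N(t,t')$ count the observations in $[0,t]\times[0,t']$. Apply Bernstein's inequality at the $(n+1)^2$ points of the grid with spacing $1/n$, and use monotonicity in between. With probability at least $1-e^{-x}$,

$$|\hat N-nF|\le C\big(\sqrt{nFx}+x\big)\quad\text{on all of }[0,1]^2.$$

Let $t$ and $t'$ be the $k$th and $k'$th order statistics of the two coordinates, and let $\hat s,\hat s'$ be their logits. Taking one argument equal to $1$ shows that $nt/k$ and $nt'/k'$ are $1+O(\sqrt{x/k_0})$. This gives the assertion about $\hat s$ and $\hat s'$. At the point $(t,t')$ it also gives

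$$\hat N-\frac{kk'}n=n(F-tt')+O\left(\sqrt{nFx}+x+\frac{kk'}n\sqrt{\frac x{k_0}}\right),\qquad nF\le C\left(\frac{kk'}n+\hat\kappa\sqrt{kk'}\right).$$

The inner product is $\hat N-kk'/n$ divided by $\sqrt{k(1-k/n)k'(1-k'/n)}$. This divisor is at least $\sqrt{kk'}/2\ge k_0/2$, and it equals

$$n\sqrt{t(1-t)t'(1-t')}\,\big(1+O(\sqrt{x/k_0})\big).$$

The bound follows, since $kk'\le nk_0$ and $\hat\kappa\le\sqrt{\hat\kappa}$. ∎

### A.2 Proof of Proposition 2

*Part (a).* The upper bound was proved after (12). For the lower bound we may assume that $\theta(a,\gamma)>0$. Construct cells of $m$ points with spacing $h/u$ as before, without blocks or gaps, on

$$D'=\{s:(\gamma/a+\epsilon)\ln n\le|s|\le L-\epsilon\ln n\}.$$

Let $Z'$ consist of independent copies of the cells. Apply (6) given the covariates, and then take expectations.

Pairs with the same covariate contribute at most $C_h/m+o(1)$. This follows from (10) up to distance $4\ln u$, and from (4) and (7) beyond it.

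For a pair with different covariates, put $w=u|\langle e_{jk},e_{lk'}\rangle|$. In Lemma 2 we have $u\hat\kappa\le n^{-a\epsilon+o(1)}$, $u/k_0\le Cn^{-\epsilon}$ and $u/\sqrt n\le n^{-c}$. Hence

$$\mathbb P(w>n^{-c}x)\le e^{-x}\qquad\text{for }\ln n\le x\le x_1:=u+\ln n.$$

Thus $\min(w,n^{-c}x_1)$ is stochastically smaller than $n^{-c}(\ln n+E)$, where $E$ is standard exponential. Since $w\le u$, also

$$\mathbb E[we^w;\,w>n^{-c}x_1]\le ue^ue^{-x_1}=u/n.$$

So $\mathbb E[we^w]\to0$, uniformly over the pairs. By (7), their total expected contribution is $o(N^2\bar\Phi(b)^2)=o(1)$.

With $H=H(\{0,h,\dots,(m-1)h\})$, Lemma 1 and (3) now give

$$\mathbb P(Z_{\max}\le b)\le\exp\left(-\frac{2H}{mh}\cdot\frac{\delta|D'|}{2L}\right)+\frac{C_h}m+o(1).$$

Here $|D'|/(2L)\to(1-\gamma-\gamma/a-2\epsilon)/(1-\gamma)$. Let $m\to\infty$, then $h\downarrow0$ and $\epsilon\downarrow0$.

*Part (b).* By the Cauchy–Schwarz inequality, part (a) applies with every exponent $a'<a$. This gives the lower bound.

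Appendix A.1 gives $d_{\rm eff}/d\le I_n+o(1)$. At $|s|=y\ln n$ with $y>0$, we have $\lambda^*(s)\ell=n^{\gamma-ay+o(1)}$. The integrand in (2) therefore tends to $1$ for $y>\gamma/a$ and to $0$ for $y<\gamma/a$. Since $L\sim(1-\gamma)\ln n$, it follows that $I_n\to\theta(a,\gamma)$. ∎

**Remark 4.** Let $d\to\infty$. Lemma 1, (8) and a union bound give $\mathbb P(\max_kZ_{1k}^2>u)\le(1+o(1))q_n(u)$ for every sequence satisfying (1). Since $U_1$ and $S$ are independent, with $\zeta=n^{-1/2}\ln n$,

$$\mathbb P(U_1>u)\,\mathbb P(S/n\ge1-\zeta)\le\mathbb P\big(\max_kZ_{1k}^2>u(1-\zeta)\big).$$

Hence $\mathbb P(U_1>u)\le(1+o(1))q_n(u)$.

Conversely, part (a) applies to $\lfloor\epsilon d\rfloor$ independent covariates with every $a>0$. A union bound then gives $\epsilon d\,\mathbb P(U_1>u)\ge1-e^{-\epsilon\delta}-o(1)$. Letting $\epsilon\downarrow0$ shows that $\mathbb P(U_1>u)\sim q_n(u)$.

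### A.3 Proof of Proposition 3

Let $u=b^2$ solve $d\,p_n(u)=\delta$. Put

$$z=\sqrt{2\ln_2n},\qquad\varsigma=\frac{2\ln z}z,\qquad\delta_d=-d\ln(1-\delta/d).$$

The shift in $p_n$ equals $\varsigma$, so $2d\ln n\,\bar\Phi(b-\varsigma)\sim\delta_d$. It follows that $b=\sqrt{2\ell}+O(\ln z/z)$, that is,

$$y:=\frac bz=\sqrt{1+\frac{\ln d}{\ln_2n}}+O\left(\frac{\ln z}{z^2}\right).$$

Since $\bar\Phi(b-\varsigma)\sim\phi(b)e^{\varsigma b}/b$ and $L\sim\ln n$,

$$d\,q_n(u)\sim\delta_d\,b^2e^{-\varsigma b}=\delta_d\,y^2\exp\{-2(y-1)\ln z\}.\tag{15}$$

Suppose first that $\tau<\infty$. This includes fixed $d$, with $\tau=0$. Then $y\to1$ and $2(y-1)\ln z\to\tau/2$, so $d\,q_n(u)\sim\delta_de^{-\tau/2}$. Also $\ell\sim\ln_2n$, so $I_n\to1$ for every profile. Proposition 1 gives

$$\alpha_n=1-\exp(-\delta_de^{-\tau/2})+o(1).$$

If $\tau=\infty$, then $(y-1)\ln z\to\infty$, and (15) tends to zero because $y^2\le e^{2(y-1)}$. Thus $u$ eventually exceeds the threshold (1) for any fixed level, and $\alpha_n\to0$. Since $\delta_d\to\delta$ as $d\to\infty$, this proves (b).

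For (a), note that $e^{-\delta_d}=(1-\delta/d)^d$, so it remains to exhibit a profile. By assumption there is $\chi<1$ such that, for all small $t\le t'$,

$$\mathbb P(W\le t,\,W'\le t')\le\min(t,\chi t')\le\sqrt{\chi tt'}.$$

Hence $|\kappa_{jl}(s,s')|\le\sqrt\chi+o(1)$ as $|s|,|s'|\to\infty$. Any constant in $(\sqrt\chi,1)$ is therefore a profile. ∎
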